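# A Short Convergence Proof for Utility-Constrained Federated Aggregation by Exchanging the Weights First

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) with rational clients is awkward to analyze, because both the participating set and the aggregation weights depend on the training history. For FedUCA, Yashwanth et al. bound the average squared gradient norm by five error terms, using eight auxiliary lemmas. We prove this decomposition in under a page, with no auxiliary lemma. We replace the random aggregation weights by the fixed objective weights *before* estimating any drift, so that one triangle inequality handles all clients, active or stale. The decomposition follows from the listed assumptions alone. Under the two moment bounds for stored updates that the original proof also uses, each of our five terms is at most its published counterpart. An example shows that, for general history-dependent participation, the published constants require a condition of this kind.

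## 1 Introduction

Federated Learning trains a shared model by averaging updates computed on separate clients [2]. When clients may decline to participate, a server can reuse their latest updates and adjust the weights to win them back. FedUCA [1] does both. Its main theoretical guarantee is a *convergence decomposition* into optimization, aggregation, variance, drift and system errors. This is Proposition 3.4 of [1], restated there with explicit constants as Proposition A.20.

The length of the original proof comes largely from the order of two substitutions. It first moves every gradient to the current model and then replaces the server's weights $\alpha^t$ by the objective weights $\beta$. The drift therefore carries random coefficients, and it is estimated separately for active and stale clients by conditioning on the history. Further lemmas bound the second moments of the two groups.

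We reverse the order. True gradients are bounded wherever they are evaluated, so the weights can be exchanged at the stale local iterates for the same price. The remaining drift has deterministic coefficients.

The contributions of this paper are as follows.

- We give a short, self-contained proof of the decomposition for arbitrary history-dependent weights and participation (Proposition 1).
- We recover the explicit bound of [1] term by term, using no hypothesis beyond those used in its proof (Proposition 2).
- We show that the moment bounds which [1] applies to stored updates do not follow from its listed assumptions, and we determine the cost of removing them (Proposition 4). The convergence proof does not depend on this example.

## 2 Related Work

Reusing the latest update of an absent client appears in FedLaAvg [3], MIFA [4] and FedVARP [5]. These analyses do not cover history-dependent aggregation weights. The proof in [1] follows that of FedBuff [6], and it is the only earlier proof of the FedUCA decomposition that we know.

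Our individual tools are standard. Bounding a stale gradient's error by the length of the intervening path is used in [3, 6]. Our descent step is a variant of the biased-SGD inequality of Ajalloeian and Stich [7, Lemma 2]. An error term for mismatched aggregation weights appears in Wang et al. [8]. The distinction between sample-dependent and sample-independent delays is known from asynchronous SGD [9, 10]. What we add is the order of the decomposition, which removes the steps listed in Table 1. No result of these papers is used as a black box.

**Table 1: Comparison of the two proofs.**

| | Yashwanth et al. [1] | This paper |
|---|---|---|
| Auxiliary lemmas | Eight (A.12–A.19) | None |
| Coefficients in the drift | Random | Deterministic |
| Drift estimates | Active and stale separately | One |
| Quadratic term in the descent step | Separate active and stale estimates | Absorbed, except for fresh noise |
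| Conditioning on the history | For drift and noise | For noise only |
| Bounded gradient dissimilarity | Used | Not used |

## 3 Method

We describe the updates (Section 3.1), record two moment bounds (Section 3.2), and state the guarantees (Section 3.3). There are $N$ clients, and the objective is $f=\sum_{k=1}^N\beta_kf_k$ for a fixed probability vector $\beta$. It is bounded below by $f^*$, and $D_0=f(\theta^0)-f^*$.

### 3.1 Client-Server Updates

We use the update rules analyzed in the appendix of [1]. Let $H_t$ be the history before the local samples of round $t$ are drawn. The model $\theta^t$, the participating set $S_t$ and the probability vector $\alpha^t$ are $H_t$-measurable. All clients participate in round $0$, so each has a stored update.

A client $k\in S_t$ starts from $\theta_k^{t,0}=\theta^t$ and takes $\tau$ steps

$$
\theta_k^{t,r+1}=\theta_k^{t,r}-\eta_c\,g_k^{t,r},\qquad g_k^{t,r}=\nabla f_k(\theta_k^{t,r})+\varepsilon_k^{t,r},\qquad 0\le r<\tau .
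$$

It sends

$$
d_k^t=\frac1\tau\sum_r g_k^{t,r}=h_k^t+e_k^t,\qquad\text{where}\quad h_k^t=\frac1\tau\sum_r\nabla f_k(\theta_k^{t,r}),\quad e_k^t=\frac1\tau\sum_r\varepsilon_k^{t,r}.
$$

For $k\notin S_t$ we set $g_k^{t,r}=\varepsilon_k^{t,r}=e_k^t=0$. Let $p_k=p_k(t)$ be the last round, up to and including $t$, in which client $k$ participated. The server computes

$$
\theta^{t+1}=\theta^t-\eta\tau\,v^t,\qquad v^t=\sum_{k=1}^N\alpha_k^t\,d_k^{p_k}. \tag{1}
$$

**Assumptions for convergence.** As in [1], we assume the following.

- **(A1)** Each $\nabla f_k$ is $L$-Lipschitz.
- **(A2)** Each local step uses a fresh sample. Given $H_t$ and the samples drawn earlier in the round, with the clients in any fixed order, $\varepsilon_k^{t,r}$ has mean zero and second moment at most $\sigma^2$.
- **(A3)** $\|\nabla f_k(\theta)\|^2\le G$ for all $k$ and $\theta$.
- **(A4)** $t-p_k(t)\le\nu_{\max}$ and $|S_t|\ge S\ge1$, for integers $\nu_{\max}$ and $S$.

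We keep the notation $\sigma_{\rm tot}^2=\sigma^2+\sigma_g^2+G$ of [1], where $\sigma_g^2$ bounds $\|\nabla f_k-\nabla f\|^2$. Our proof works for any $\sigma_g\ge0$.

By (A2), the noise vectors of a round are conditionally orthogonal. Hence, for every bounded $H_t$-measurable $a\in\mathbb R^N$,

$$
\mathbb E\Big[\sum_ka_ke_k^t\,\Big|\,H_t\Big]=0,\qquad
\mathbb E\Big[\Big\|\sum_ka_ke_k^t\Big\|^2\,\Big|\,H_t\Big]\le\frac{\sigma^2}{\tau}\|a\|^2. \tag{2}
$$

### 3.2 Moments of the Stored Updates

In a fixed round $t$, the assumptions give $\mathbb E\|g_k^{t,r}\|^2\le G+\sigma^2$ and $\mathbb E\|e_k^t\|^2\le\sigma^2/\tau$. The server, however, uses the random round $p_k$. Call $\rho$ *admissible* if, for all $k,t,r$,

$$
\mathbb E\|g_k^{p_k,r}\|^2\le3\rho\,\sigma_{\rm tot}^2,\qquad \mathbb E\|e_k^{p_k}\|^2\le\rho\,\frac{\sigma^2}{\tau}. \tag{3}
$$

The factor $3$ is there only to match [1].

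**The value $\rho=\nu_{\max}+1$ is always admissible.** Indeed, $p_k$ is one of the rounds $\max\{0,t-\nu_{\max}\},\dots,t$. A squared norm at round $p_k$ is therefore at most the sum of the corresponding squared norms over these fixed rounds.

**The proof in [1] uses (3) with $\rho=1$.** It applies the first bound to the stale local trajectory in Lemma A.17, and it invokes the second as an assumption in step (e) of Lemma A.18. This value is admissible, for example, when the sets $S_t$ are deterministic, whatever the weights.

### 3.3 Analysis

Write $\chi=1$ if $S<N$ and $\chi=0$ if $S=N$, and set

$$
A=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\alpha^t-\beta\|^2,\qquad Q=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\alpha^t\|^2 .
$$

**Proposition 1 (Convergence decomposition).** *Assume (A1)–(A4) and $L\eta\tau\le1/2$. For every admissible $\rho$, and in particular for $\rho=\nu_{\max}+1$,*

$$
\begin{aligned}
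\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2\le{}&
\underbrace{\frac{2D_0}{\eta\tau T}}_{\rm init}
+\underbrace{3NGA}_{\rm agg}
+\underbrace{2L\eta\sigma^2Q}_{\rm var}\\
&+\underbrace{18\rho L^2\sigma_{\rm tot}^2\big(\eta_c^2(\tau-1)^2+\chi N\eta^2\tau^2\nu_{\max}^2\big)}_{\rm drift}
+\underbrace{\frac{3\rho\chi N\sigma^2}{\tau}}_{\rm sys}.
\end{aligned}\tag{4}
$$

*Proof sketch.* We exchange $\alpha^t$ for $\beta$ on the bounded vectors $h_k^{p_k}$, bound the remaining drift by a path length, and telescope one descent inequality. The complete proof is in Appendix A.1. ∎

*Discussion:* Take $\eta,\eta_c=\Theta(T^{-1/2})$ with the other parameters fixed. The optimization and variance terms are $O(T^{-1/2})$, and the drift is $O(1/T)$. The aggregation term is proportional to $A$. Since $\chi\le N-S$, the last term is $O((N-S)\sigma^2)$, with a constant depending on $N$, $\tau$ and $\nu_{\max}$. This gives Proposition 3.4 of [1].

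We next state the explicit bound of [1, Proposition A.20]. For $K>0$, put $\kappa=8K/S$ and $m=N-S$. With the abbreviations of [1] expanded, its terms are

$$
\begin{aligned}
\mathcal E_{\rm init}&=\frac{\kappa D_0}{\eta\tau T},\qquad
\mathcal E_{\rm agg}=\tfrac32\kappa NGA,\qquad
\mathcal E_{\rm var}=\kappa L\eta\sigma^2Q,\\
\mathcal E_{\rm drift}&=\kappa L^2\sigma_{\rm tot}^2\Big[\eta_c^2\tau(\tau-1)\Big(\tfrac92(1+m)+9L\eta\tau(1+Nm)\Big)+18Nm\,\eta^2\tau^2\nu_{\max}^2\Big],\\
\mathcal E_{\rm sys}&=\kappa\Big[\frac{Nm\sigma^2}{\tau}+L\eta\sigma^2Nm+3L\eta\tau\big(\sigma_g^2(1+Nm)+NmG\big)\Big].
\end{aligned}
$$

**Proposition 2 (The published constants).** *Assume (A1)–(A4) and the learning-rate condition $S/(8K)\le(1-12L\eta\tau)/4$ of [1]. Suppose that (3) holds with $\rho=1$, as in the proof in [1], or merely with $\rho=\max\{1,m\}$. Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2\le
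\mathcal E_{\rm init}+\mathcal E_{\rm agg}+\mathcal E_{\rm var}+\mathcal E_{\rm drift}+\mathcal E_{\rm sys}. \tag{5}
$$

*The condition on $\rho$ holds automatically if the sets $S_t$ are deterministic or if $\nu_{\max}<N-S$.*

*Proof sketch.* The learning-rate condition forces $\kappa\ge4$, and then each term of (4) is at most the matching term of (5). See Appendix A.1. ∎

FedUCA chooses $\alpha^t=R^\top s$, where $s$ has the symmetric Dirichlet distribution on $n_s$ coordinates with parameter $\delta$. The nonnegative $n_s\times N$ matrix $R$ has row sums $1$ and column sums $n_s/N$, and it may depend on $s$ and on the past. For completeness we include the resulting estimate of $A$, which is Lemma A.10 of [1].

**Proposition 3 (Aggregation discrepancy).** *For these weights and $\beta=\mathbf 1/N$,*

$$
A\le\frac{n_s-1}{N(n_s\delta+1)},\qquad\text{and hence}\qquad \mathcal E_{\rm agg}\le\frac{12KG(n_s-1)}{S(n_s\delta+1)} .
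$$

*Proof sketch.* The argument is that of [1], with its matrix-norm bound written as one application of Cauchy–Schwarz. See Appendix A.2. ∎

## 4 Impact of Noise-Dependent Participation

A client that withdraws after an unusually noisy update leaves that update at the server for many rounds. The stored noise can then be much larger than fresh noise.

**Proposition 4.** *For every integer $\nu\ge1$ there is an instance of (1) satisfying (A1)–(A4) and bounded gradient dissimilarity, with*

$$
N=2,\qquad S=\tau=L=\sigma=1,\qquad \nu_{\max}=\nu,\qquad D_0=A=0,
$$

*such that, for every $0<\eta\le1/24$,*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2\ge\frac{\nu}{36}.
$$

*Proof sketch.* One client draws noise $\sqrt\nu$ with probability $1/(\nu+1)$ and then stays away for $\nu$ rounds. Its stored noise has a time average of order $\sqrt\nu$. See Appendix A.2. ∎

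For this instance and $K=1$, the right side of (5) tends to $16$ as $\eta\to0$, uniformly in $T$. So (5) fails for $\nu=600$ and small $\eta$, and the condition on stored updates in Proposition 2 cannot simply be deleted. The unconditional floor in (4) is $6(\nu+1)$ here, so its linear dependence on the delay is of the right order.

## 5 Limitations and Future Work

Like [1], we assume bounded delays and a minimum cohort size, and do not derive them from the utilities. Proposition 4 concerns general history-dependent participation, which is the model used by both convergence proofs. We do not claim that FedUCA's particular utility fit and threshold update produce this pattern. Whether they guarantee a small admissible $\rho$ is not settled here. The results of [1] on the server's optimization problem and on Jensen's gap are separate from the convergence theorem and are not revisited.

## 6 Conclusion

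Exchanging the aggregation weights before estimating the drift reduces the FedUCA convergence decomposition to Cauchy–Schwarz, a path-length bound and one descent inequality. The argument recovers the published bound under the conditions of the original proof, and it shows how that bound changes when participation depends on the sampling noise.

## A Technical Appendices

### A.1 Convergence Analysis

**Proof of Proposition 1.** We use the norm $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$ and the Cauchy–Schwarz inequality

$$
\Big\|\sum_ka_kx_k\Big\|^2\le\|a\|^2\sum_k\|x_k\|^2. \tag{6}
$$

*Exchanging the weights.* Fix $t$ and write $u=\nabla f(\theta^t)=\sum_k\beta_k\nabla f_k(\theta^t)$. By (1),

$$
v^t=u
+\underbrace{\sum_k(\alpha_k^t-\beta_k)h_k^{p_k}}_{b_1}
+\underbrace{\sum_k\beta_k\big(h_k^{p_k}-\nabla f_k(\theta^t)\big)}_{b_2}
+\underbrace{\sum_{k\notin S_t}\alpha_k^te_k^{p_k}}_{b_3}
+\underbrace{\sum_{k\in S_t}\alpha_k^te_k^t}_{z}.
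$$

We have $\|h_k^{p_k}\|^2\le G$ by (A3), and $\|\alpha^t\|\le1$. Also $b_3=0$ when $S=N$. So (6) and (3) give

$$
\|b_1\|_*^2\le NG\,\mathbb E\|\alpha^t-\beta\|^2,\qquad \|b_3\|_*^2\le\frac{\rho\chi N\sigma^2}{\tau}. \tag{7}
$$

*Bounding the drift.* Put $M^2=3\rho\sigma_{\rm tot}^2$. By (3), $\|g_k^{p_k,i}\|_*\le M$ for every $i$, so $\|d_k^{p_k}\|_*\le M$. This holds in every round, and (6) then gives $\|v^j\|_*\le\sqrt N M$ for all $j$. Going from $\theta_k^{p_k,r}$ back to $\theta^{p_k}$ and forward to $\theta^t$, we find

$$
\|\theta_k^{p_k,r}-\theta^t\|\le\eta_c\sum_{i=0}^{r-1}\|g_k^{p_k,i}\|+\chi\,\eta\tau\sum_{j=\max\{0,\,t-\nu_{\max}\}}^{t-1}\|v^j\| .
$$

Both ranges of summation are deterministic. Moreover, $b_2$ is a convex combination of the vectors $\nabla f_k(\theta_k^{p_k,r})-\nabla f_k(\theta^t)$, with deterministic coefficients $\beta_k/\tau$. By (A1) and the triangle inequality for $\|\cdot\|_*$,

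$$
\|b_2\|_*^2\le L^2M^2\big(\eta_c(\tau-1)+\chi\sqrt N\eta\tau\nu_{\max}\big)^2
\le6\rho L^2\sigma_{\rm tot}^2\big(\eta_c^2(\tau-1)^2+\chi N\eta^2\tau^2\nu_{\max}^2\big). \tag{8}
$$

*Descent.* Let $\lambda=\eta\tau$ and $b=b_1+b_2+b_3$. We use the $L$-smoothness of $f$, the bound $\|v^t\|^2\le2\|u+b\|^2+2\|z\|^2$, and $L\lambda\le1/2$:

$$
\begin{aligned}
f(\theta^{t+1})-f(\theta^t)
&\le-\lambda\langle u,u+b+z\rangle+\frac\lambda2\|u+b\|^2+L\lambda^2\|z\|^2\\
&=-\frac\lambda2\|u\|^2+\frac\lambda2\|b\|^2-\lambda\langle u,z\rangle+L\lambda^2\|z\|^2 .
\end{aligned}
$$

Since $u$ is $H_t$-measurable, (2) gives $\mathbb E\langle u,z\rangle=0$. It also gives $\mathbb E\|z\|^2\le(\sigma^2/\tau)\,\mathbb E\|\alpha^t\|^2$. Therefore

$$
\mathbb E\|\nabla f(\theta^t)\|^2\le\frac{2}{\eta\tau}\,\mathbb E\big[f(\theta^t)-f(\theta^{t+1})\big]+3\sum_{i=1}^3\|b_i\|_*^2+2L\eta\sigma^2\,\mathbb E\|\alpha^t\|^2 .
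$$

Inserting (7) and (8), averaging over $t<T$, and using $f\ge f^*$ proves (4). ∎

**Proof of Proposition 2.** The learning-rate condition gives $\kappa\ge4$ and $L\eta\tau\le1/12$. Apply Proposition 1 with $\rho=\max\{1,m\}$, for which $\rho\le1+m$ and $\rho\chi=m$.

The first three terms of (4) are at most $\mathcal E_{\rm init}$, $\mathcal E_{\rm agg}$ and $\mathcal E_{\rm var}$, because $\kappa\ge2$. The fourth is at most

$$
18L^2\sigma_{\rm tot}^2\big[(1+m)\eta_c^2\tau(\tau-1)+Nm\,\eta^2\tau^2\nu_{\max}^2\big]\le\mathcal E_{\rm drift},
$$

because $\tfrac92\kappa\ge18$. The fifth equals $3Nm\sigma^2/\tau\le\mathcal E_{\rm sys}$. The two automatic cases follow from Section 3.2. ∎

### A.2 Proofs of the Remaining Propositions

**Proof of Proposition 3.** The column sums of $R$ give $\alpha_k^t-1/N=\sum_iR_{ik}(s_i-1/n_s)$. By Cauchy–Schwarz and then the row sums,

$$
\|\alpha^t-\beta\|^2\le\sum_k\frac{n_s}{N}\sum_iR_{ik}\Big(s_i-\frac1{n_s}\Big)^2=\frac{n_s}{N}\sum_i\Big(s_i-\frac1{n_s}\Big)^2 .
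$$

Each $s_i$ has mean $1/n_s$ and variance $(n_s-1)/\big(n_s^2(n_s\delta+1)\big)$. Taking expectations proves the claim. ∎

**Proof of Proposition 4.** Work on $\mathbb R$, with $\alpha^t=\beta=(\frac12,\frac12)$ and $\theta^0=0$. Let $f_2=0$ and

$$
f_1(\theta)=\begin{cases}\theta^2/2,&|\theta|\le\sqrt\nu,\\ \sqrt\nu\,|\theta|-\nu/2,&|\theta|>\sqrt\nu.\end{cases}
$$

Then $L=1$, $G=\nu$, $\sigma_g^2=\nu/4$ and $D_0=A=0$.

Client 1 always participates and has no noise. Whenever client 2 participates, it draws independent noise equal to $\sqrt\nu$ with probability $1/(\nu+1)$ and to $-1/\sqrt\nu$ otherwise. This noise has mean $0$ and variance $1$. After drawing $\sqrt\nu$ the client skips exactly $\nu$ rounds. Otherwise it participates in the next round. Participation is thus determined by the history, and (A1)–(A4) hold.

Let $y^t$ be the update of client 2 used in round $t$, so that $|y^t|\le\sqrt\nu$. By induction, $|\theta^t|\le\sqrt\nu$ and

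$$
\theta^{t+1}=\Big(1-\frac\eta2\Big)\theta^t-\frac\eta2\,y^t .
$$

Summing over $t$ gives $\frac1T\sum_{t<T}(\theta^t+y^t)=-2\theta^T/(\eta T)\to0$.

Divide the rounds into blocks, each beginning with a draw of client 2. The blocks are independent and identically distributed, and have length at most $\nu+1$. Their mean length is $(2\nu+1)/(\nu+1)$, and the mean sum of $y^t$ over a block is $\nu^{3/2}/(\nu+1)$. By the strong law of large numbers, almost surely,

$$
\frac1T\sum_{t<T}y^t\longrightarrow\mu:=\frac{\nu^{3/2}}{2\nu+1}\ge\frac{\sqrt\nu}{3}.
$$

Since $f'(\theta^t)=\theta^t/2$, the time average of $f'(\theta^t)$ tends to $-\mu/2$ almost surely. Jensen's inequality and Fatou's lemma give

$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,f'(\theta^t)^2\ge\frac{\mu^2}{4}\ge\frac{\nu}{36}. \qquad ∎
$$
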